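# How Many Vertices Can the Simplex Have? Sharp Limits to the Geometric Representation of ρ-Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hall, Marron and Neeman showed that a fixed number of independent vectors with ρ-mixing components approach the vertices of a regular simplex as the dimension $d$ grows. We find how far the sample size $n$ can be raised, and at what cost in accuracy. We assume light tails, and Kolmogorov–Rozanov mixing coefficients bounded by a rate $\rho$. The rate must satisfy a doubling condition, which admits polynomial, logarithmic and arbitrarily slow decay. In the worst case, the representation breaks down precisely when $\log n\sim\sum_{2^j\le d}\log\{1/\rho(2^j)\}$. For $\rho(r)=r^{-a}$ the critical sample size is $d^{\{a/2+o(1)\}\log_2d}$. Below the critical size we obtain the exact worst-case exponent of convergence, which for polynomial rates has a phase transition at accuracy $d^{-2/5}$. For each rate, a single stationary white noise with three values attains these limits. The main tool is a large and moderate deviation bound for bounded ρ-mixing sums, sharp on the logarithmic scale. The same critical size limits the guarantee for nearest neighbor discrimination.

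## 1 Introduction

Gene expression profiles, spectra and shape descriptors are long vectors of dependent measurements. Much of the intuition about samples of such vectors comes from Hall, Marron and Neeman (2005), referred to below as HMN. They modelled each vector as the first $d$ terms of a ρ-mixing time series. With the sample size $n$ fixed and $d\to\infty$, they showed that the rescaled sample approaches a regular simplex, and they read off the behavior of several classifiers from this picture.

In this paper we ask how large a sample the picture can describe. Once $n>d+1$, it is to be understood as saying that all interpoint distances are nearly equal. For bounded, independent components this holds whenever $\log n=o(d)$, by the inequality of Hoeffding (1963). We show that ρ-mixing gives a very different answer. For light-tailed data, and the mixing rates specified in Section 3.1, the worst-case limit is

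$$n=\Big\{\prod_{2^j\le d}\rho(2^j)\Big\}^{-1+o(1)} .$$

We also find the worst-case accuracy of the representation at every smaller sample size, up to a factor $d^{o(1)}$.

Ahn, Marron, Muller and Chi (2007) and Jung and Marron (2009) obtained the representation under other dependence assumptions, again with $n$ fixed. Letting $n$ grow requires tail bounds for sums. The closest result that we know for ρ-mixing is the moment inequality of Shao (1995). For bounded, centered summands it gives $E|S|^q\le d^{q/2+o(1)}$ for each fixed $q\ge2$. This allows $n$ to be any fixed power of $d$, but does not locate a limit.

More is known under other mixing conditions. Bryc and Smolenski (1993) proved exponential convergence of bounded stationary averages under the stronger condition of φ-mixing. Under the weaker condition of strong mixing, Merlevède, Peligrad and Rio (2011) obtained stretched exponential tails from stretched exponential mixing rates. For polynomially mixing Markov chains, Dedecker, Gouëzel and Merlevède (2018) found sharp polynomial tails. We show that polynomial ρ-mixing leads to an intermediate order, $\exp(-c\log^2d)$, and we identify $c$.

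Section 2 explains the results informally. Section 3 states them for one sample, and Section 4 treats two samples and discrimination. The proofs are in Section 5.

## 2 Two Ways to Spoil a Simplex

This section is heuristic, and none of the proofs depends on it.

A data vector is out of place if it contains a long stretch of atypical components. Under independence, doubling the length of the stretch squares its probability. Under ρ-mixing, two rare events of probability $p$, a distance $r$ apart, may occur together with probability about $\rho(r)p$. Each doubling may therefore cost only one factor of $\rho$.

To move the squared length of a vector by $x$, we can shift the mean of its squared components by $x/\ell$ over a stretch of length $\ell$. Such a shift is hidden by noise in windows shorter than $\ell^2/x^2$. Only the doublings between $\ell^2/x^2$ and $\ell$ then have to be paid for.

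Take $\rho(r)=r^{-a}$, $x=d^\beta$ and $\ell=d^s$, where $\frac12\le\beta\le s\le1$. The suggested probability is

$$\exp\big[-\{s^2-4(s-\beta)^2\}\,\tfrac12a\log d\,\log_2d\big].$$

The expression in braces is concave in $s$, so there are two candidates for the cheapest distortion. One is a strong change on a short stretch, $s=\beta$. The other is a faint change across the whole vector, $s=1$. The first is cheaper when $\beta>3/5$, and the second when $\beta<3/5$.

The work below is to show that both mechanisms are compatible with ρ-mixing, and that nothing else is cheaper. In particular, coincidences among the $n^2$ pairs of vectors must be shown to do no more damage than the $n$ vectors themselves.

## 3 Geometrical Representation for Growing Samples

### 3.1 Assumptions

Let $X=(X^{(1)},X^{(2)},\ldots)$ be a real time series, not necessarily stationary, and let $X(d)$ consist of its first $d$ terms. The coefficient $\rho_X(r)$ of Kolmogorov and Rozanov (1960) is the supremum of $|\mathrm{corr}(f,g)|$ over all $t$, all square integrable functions $f$ of $(X^{(k)})_{k\le t}$, and all such functions $g$ of $(X^{(k)})_{k\ge t+r}$.

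Throughout, $\rho:[1,\infty)\to(0,1]$ is a nonincreasing function tending to zero, and $\lambda=\log(1/\rho)$. We assume that, for some constant $K$,

$$\lambda(r^2)\le K\{1+\lambda(r)\},\qquad r\ge1. \tag{1}$$

Write $\mathcal M(\rho)$ for the class of series with $\rho_X(r)\le\rho(r)$ for all integers $r\ge1$.

Condition (1) holds for $r^{-a}$, $(1+\log r)^{-a}$ and $\exp(-\log^ar)$, for every $a>0$. Moreover, every nonnegative, nondecreasing function tending to infinity lies above a function $\lambda$ of this kind: take a step function that rises by at most 1 at each of the points $2^{2^j}$. Hence every ρ-mixing series belongs to one of our classes.

We say that $X$ has *light tails* if $\sup_kE\exp(|X^{(k)}|^\gamma)<\infty$ for some $\gamma>0$.

These assumptions are stronger than those of HMN in two respects, and in each respect some strengthening is necessary.

1. HMN assume only four moments. With polynomial tails, a polynomially large sample can contain an entry exceeding $d^{1/2}$, even if all components are independent.

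2. HMN cite Kolmogorov and Rozanov, but the condition they display involves only two components at a time. To see that this is not enough here, let $\epsilon_0,\epsilon_1,\ldots$ be independent random signs, and let $X^{(k)}$ be the product of those selected by the binary digits of $k$. The components are pairwise independent, yet $X(d)$ takes at most $2d$ values. Two sample points coincide, with probability tending to 1, as soon as $n/d^{1/2}\to\infty$.

The examples that establish our lower bounds satisfy both our assumptions and those of HMN.

### 3.2 A single sample

Let $X_1(d),\ldots,X_n(d)$ be independent copies of $X(d)$. We measure the error of the representation by

$$\Delta=\frac1d\max_{i\ne j}\Big|\,\|X_i(d)-X_j(d)\|^2-2\sum_{k=1}^d\mathrm{var}(X^{(k)})\Big|.$$

HMN showed that $\Delta\to0$ in probability for fixed $n$. Define

$$R(x)=\int_0^{\log_2x}\lambda(2^s)\,ds,\qquad I_d(x)=\min_{x\le\ell\le d}\{R(\ell)-R(\ell^2/x^2)\}, \tag{2}$$

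the first for $x\ge1$ and the second for $d^{1/2}\le x\le d$, with $\ell$ real. Then $R(d)\sim\sum_{2^j\le d}\lambda(2^j)$. The function $I_d$ increases continuously from $0$ to $R(d)$, strictly so when $d$ is large (see Section 5.1). For $2\le n\le e^{R(d)}$, let $x_n$ be the solution of

$$I_d(x_n)=\log n .$$

**Theorem 1.** *Assume (1). There is a strictly stationary series $X^*\in\mathcal M(\rho)$, with uncorrelated components of mean zero and values in $\{-1,0,1\}$, such that for every $\eta>0$ and every sequence $n=n(d)$, each of the following holds with probability tending to 1 as $d\to\infty$.*

*(a) If $2\le n\le e^{R(d)}$ and $X\in\mathcal M(\rho)$ has light tails, then $\Delta\le d^{\eta}x_n/d$.*

*(b) If $2\le n\le e^{R(d)}$ and $X=X^*$, then $\Delta\ge d^{-\eta}x_n/d$.*

*(c) If $\log n\ge(1+\eta)R(d)$ and $X=X^*$, then at least two sample points equal the zero vector.*

If $\log n\le(1-\eta)R(d)$, then $x_n\le d^{1-c}$ for some $c>0$, so (a) gives $\Delta\to0$. By (c), the constant 1 in this threshold cannot be increased.

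When $\log n/R(d)\to\phi\in[0,1)$, the worst-case error for two standard rates is $d^{-\kappa+o(1)}$, with $\kappa$ as follows.

| $\rho(r)$ | $R(d)$, to first order | $\kappa$ |
|---|---|---|
| $r^{-a}$ | $\frac12a\log d\,\log_2d$ | $\min\{\frac12(1-\phi)^{1/2},\ 1-\phi^{1/2}\}$ |
| $(1+\log r)^{-a}$ | $a\log_2d\,\log\log d$ | $\frac12(1-\phi)$ |

Indeed, in the first row $R(d^s)=s^2R(d)$, so $I_d(d^\beta)/R(d)=\min\{\beta^2,1-4(1-\beta)^2\}$. The two branches meet at $\phi=9/25$, where $\kappa=2/5$. In the second row $R(d^s)/R(d)\to s$ uniformly on $[0,1]$, so $I_d(d^\beta)/R(d)\to2\beta-1$.

Theorem 1 also settles the case where no mixing rate is specified. Every polynomial sample size is allowed for light-tailed data. No sequence with $\log n/\log d\to\infty$ is allowed for all bounded ρ-mixing series, because $\lambda$ can be chosen to grow so slowly that $R(d)\le\frac12\log n$ for large $d$.

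### 3.3 The underlying deviation bound

Let $X,X'\in\mathcal M(\rho)$ be independent, possibly with different distributions. Let $k$ run over $L$ consecutive indices, and let the $f_k$ be measurable with $|f_k|\le1$.

- A *sum of order one* is $\sum_kf_k(X^{(k)})$, where each term has mean zero.
- A *sum of order two* is $\sum_kf_k(X^{(k)},X'^{(k)})$, where $Ef_k(z,X'^{(k)})=Ef_k(X^{(k)},z)=0$ for every $z$.

Centered squared lengths give sums of the first kind, and inner products of centered vectors give sums of the second. Let $p_h(L,x)$ be the supremum of $P(|S|>x)$ over all such series and all sums $S$ of order $h$ and length $L$. Write $\sigma_*^2$ for the variance of a component of $X^*$.

**Theorem 2.** *Assume (1). As $d\to\infty$, uniformly in $d^{1/2}\le x\le d$,*

$$\log p_h(d,x)\le-hI_d(x)+o\{R(d)\},\qquad h=1,2. \tag{3}$$

*Uniformly in $d^{1/2}\le x\le d/5$,*

$$\log P\{\|X^*(d)\|^2<\sigma_*^2d-x\}\ge-I_d(x)-o\{R(d)\}. \tag{4}$$

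*In particular, $\log p_1(d,x)=-I_d(x)+o\{R(d)\}$ in the latter range.*

This is the counterpart of Hoeffding's inequality for the class $\mathcal M(\rho)$. The factor $h=2$ in (3) pays exactly for the $n^2$ pairs. Applying the bound for $h=1$ to inner products would reach only half the critical value of $\log n$.

## 4 Consequences for Discrimination

Take independent samples of sizes $m$ and $n$ from series $X$ and $Y$. As in HMN, suppose that the averages over $k\le d$ of $\mathrm{var}(X^{(k)})$, $\mathrm{var}(Y^{(k)})$ and $(EX^{(k)}-EY^{(k)})^2$ converge to $\sigma^2$, $\tau^2$ and $\mu^2$. For fixed $m$ and $n$, their Theorem 3 shows that the one-nearest-neighbor rule is asymptotically perfect when $\mu^2>|\sigma^2-\tau^2|$.

**Theorem 3.** *Assume (1), and let $\eta>0$.*

*(a) Let $X,Y\in\mathcal M(\rho)$ have light tails, and let $\log(m+n)\le(1-\eta)R(d)$. After division by $d$, the squared distances within the two samples and between them converge to $2\sigma^2$, $2\tau^2$ and $\sigma^2+\tau^2+\mu^2$, in probability and uniformly over pairs. If $\mu^2>|\sigma^2-\tau^2|$, the nearest neighbor rule classifies a new datum from either population correctly with probability tending to 1.*

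*(b) There are bounded, stationary $X,Y\in\mathcal M(\rho)$, with uncorrelated components, $\sigma=\tau$ and $\mu=\frac12$, for which the following holds. If $m=n$, $\log n\ge(1+\eta)R(d)$ and $\log n=o(d)$, then the rule misclassifies a new datum from $X$ with probability tending to 1.*

For the populations in (b), the rule is asymptotically perfect with one training point from each class, and is ruined by additional data. A large $Y$ sample contains its own population mean, and that point attracts new data from both populations. This is an extreme case of the hubs studied by Radovanović, Nanopoulos and Ivanović (2010).

## 5 Technical Details

Positive constants $c$ and $C$ may depend on $\rho$ and on fixed parameters such as $\eta$, and may change from line to line. We put $J=\log_2d$.

### 5.1 Properties of the rate function

We have $\frac12J\lambda(d^{1/2})\le R(d)\le J\lambda(d)$. Hence (1) gives

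$$R(d)\asymp J\lambda(d^{1/2})\asymp J\lambda(d)\asymp J\lambda(d^2). \tag{5}$$

In particular, $\log d$ and $\lambda(d^2)$ are both $o\{R(d)\}$. Iterating (1) shows that $\lambda(d)$, and therefore $R(d)$, is at most a fixed power of $\log d$ for large $d$.

Substituting $y=\log_2x$ and $t=\log_2(\ell^2/x^2)$ in (2) gives

$$I_d(x)=\min_{0\le t\le2(J-y)}\int_t^{y+t/2}\lambda(2^s)\,ds. \tag{6}$$

It follows that, for $d^{1/2}\le x\le x'\le d$,

$$\lambda(d^{1/2})\log_2(x'/x)\le I_d(x')-I_d(x)\le3\lambda(d)\log_2(x'/x). \tag{7}$$

To see this, let $y'=\log_2x'$. A minimizer $t$ for $y'$ is admissible for $y$, and passing from $y'$ to $y$ removes an interval of length $y'-y$ lying above $J/2$. This proves the first inequality. For the second, replace a minimizer $t$ for $y$ by $\min\{t,2(J-y')\}$. The range of integration gains length at most $3(y'-y)$ and stays in $[0,J]$.

The proof of (7) uses only that $\lambda$ is nonnegative and nondecreasing. Taking $x'=d$ and using (5) justifies the claim that $x_n\le d^{1-c}$ when $\log n\le(1-\eta)R(d)$.

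### 5.2 Derivation of the upper bound (3)

The function $p_h(L,x)$ is nondecreasing in $L$, since summands may vanish. Conditionally on either of its two series, a sum of order two is a sum of order one.

The first lemma is the classical doubling argument; see Ibragimov (1975).

**Lemma 1.** *For each $\eta>0$, every sum of order one and length $L$ has variance at most $CL^{1+\eta}$.*

*Proof.* Let $s(L)$ be the supremum of the standard deviations. Fix an integer $r$ with $2+2\rho(r)\le2^{1+\eta}$. Split a sum of length $2L$ into halves, and set aside the last $\min(r,L)$ terms of the first half. This gives $s(2L)\le2^{(1+\eta)/2}s(L)+r$, and the lemma follows by iteration. ∎

The next lemma relates tails at two scales. For $h=2$ it uses the tensor product argument familiar from the theory of maximal correlation (Witsenhausen, 1975).

**Lemma 2.** *Let $j,L\ge1$ be integers, let $z>0$, and put $z(i)=z/(2^{i+1}j)$. For $h=1,2$,*

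$$p_h(2^jL,z)\le2^{2^j}\max_{0\le i<j}\big[\rho(L)^h+3p_1\{L,z(i)\}\big]^i\,p_h\{L,z(i)\}. \tag{8}$$

*Proof.* Divide the sum into $2^j$ blocks of length $L$, and suppose that its absolute value exceeds $z$. Then the absolute block sums add to more than $z/2$ over either the odd blocks or the even blocks. Arrange those $2^{j-1}$ values as $W_1\ge W_2\ge\cdots$. Their total is at most $\sum_{i=0}^{j-1}2^iW_{2^i}$, so $W_{2^i}>z(i)$ for some $i<j$.

There are at most $2^{2^j}$ sets of blocks. It therefore suffices to prove the following for $x>0$ and $q=p_1(L,x)$: any $2^i$ specified blocks of the same parity all have absolute sums above $x$ with probability at most $\{\rho(L)^h+3q\}^ip_h(L,x)$.

This is clear for $i=0$. For $i\ge1$, let $A$ and $B$ be the corresponding events for the first and last $2^{i-1}$ of the specified blocks. These two groups are at distance at least $L$. By induction it is enough to show that

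$$P(A\cap B)\le\{\rho(L)^h+3q\}\,Q,\qquad Q=\{P(A)P(B)\}^{1/2}. \tag{9}$$

For $h=1$ we have $P(A),P(B)\le q$, so $P(A\cap B)\le Q^2+\rho(L)Q\le\{q+\rho(L)\}Q$.

For $h=2$, the conditional probabilities of $A$ and of $B$, given either $X$ or $X'$, are at most $q$. Consider conditional expectation as an operator from square integrable functions of $X$ on the later group to those of $X$ on the earlier group. It has the form $E+T$, where $E$ is expectation and $\|T\|\le\rho(L)$. Define $T'$ in the same way for $X'$. By independence,

$$P(A\cap B)=\big\langle1_A,\{(E+T)\otimes(E+T')\}1_B\big\rangle .$$

The term $E\otimes E$ contributes $Q^2\le qQ$. The term $T\otimes T'$ contributes at most $\rho(L)^2Q$. The term $T\otimes E$ contributes

$$\langle P(A\mid X),\,TP(B\mid X)\rangle\le\|P(A\mid X)\|_2\,\|P(B\mid X)\|_2\le qQ,$$

because $E\{P(A\mid X)^2\}\le qP(A)$, and likewise for $B$. The remaining term is symmetric. This proves (9). ∎

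We now iterate (8) until the threshold falls to the level of ordinary fluctuations. Put $q_\eta(L)=p_1(L,L^{1/2+\eta})$. For a nondecreasing function $\omega:[1,\infty)\to[0,\infty)$, let $I_d^\omega$ be given by (6) with $\omega$ in place of $\lambda$.

**Lemma 3.** *Fix $h\in\{1,2\}$ and $\eta>0$. Suppose that, for some $C_0\ge1$ and all integers $L\ge1$,*

$$\rho(L)^h+3q_\eta(L)\le C_0e^{-\omega(L)}. \tag{10}$$

*Then, for all large $d$ and all $d^{1/2}\le x\le d$,*

$$p_h(d,xd^{2\eta})\le d^C\exp\{-I_d^\omega(x)\}.$$

*Proof.* Fix $j$ with $j^{-1}\log_2(2j)\le\eta/2$. Put $H=\lceil J/j\rceil$, $t_k=j(H-k)$ and $L_k=2^{t_k}$. Thus $L_0\ge d>L_1$ and $L_H=1$.

Start from $z_0=xd^{2\eta}$. For $1\le k\le H$, let $i_k$ attain the maximum when (8) is applied to $p_h(L_{k-1},z_{k-1})$, and put $z_k=z_{k-1}/(2^{i_k+1}j)$.

If $z_H>1$, then $p_h(1,z_H)=0$, and hence $p_h(d,z_0)=0$. Otherwise, let $k^*$ be the first $k\ge1$ with $z_k\le L_k^{1/2+\eta}$, and put

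$$t=t_{k^*},\qquad u=\sum_{1\le k<k^*}i_k .$$

For $1\le k<k^*$ we have $p_1(L_k,z_k)\le q_\eta(L_k)$. Apply (8) and (10) at these steps, and bound the remaining probability by 1. The result is

$$p_h(d,z_0)\le2^{2^jH}C_0^{\,u}\exp\Big\{-\sum_{1\le k<k^*}i_k\,\omega(2^{t_k})\Big\}. \tag{11}$$

The intervals $(t_k-i_k,t_k]$, for $1\le k<k^*$, are disjoint subsets of $[t,J]$ with total length $u$. Hence $t+u\le J$, and the factor before the exponential in (11) is at most $d^C$. Since $\omega$ is nondecreasing, the sum in (11) is at least $\int_t^{t+u}\omega(2^s)\,ds$.

Finally, take logarithms in the inequality defining $k^*$. With $y=\log_2x$, it gives

$$y+2\eta J-H\log_2(2j)-u-j\le t/2+\eta J .$$

By the choice of $j$, we have $y+t/2\le t+u\le J$ for large $d$. Thus $t$ is admissible in (6), and the last integral is at least $I_d^\omega(x)$. ∎

Lemma 3 improves any preliminary bound on $q_\eta$, and so it can be used to verify its own hypothesis.

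**Lemma 4.** *For each $\eta>0$, $q_\eta(L)\le C\rho(L)^2$.*

*Proof.* We show by induction on $s=1,2,\ldots$ that, for every $\eta>0$, there is $c>0$ with

$$-\log q_\eta(L)\ge\min\{2\lambda(L),\,c\log^sL\}\quad\text{for all large }L. \tag{12}$$

Lemma 1 and Chebyshev's inequality give $q_\eta(L)\le CL^{-\eta}$, which proves the case $s=1$.

Assume (12) for $s$, and let $\eta\le\frac12$. Then (10) holds with $h=1$ and $\omega(L)=\min\{\lambda(L),c\log^sL\}$. Apply Lemma 3 with $x=d^{1/2+\eta}$, and use the first inequality in (7) for $\omega$. Since $\omega\to\infty$, for large $d$ we obtain

$$-\log q_{3\eta}(d)\ge\eta J\omega(d^{1/2})-C\log d\ge\tfrac12\eta J\omega(d^{1/2}).$$

By (1), the right side is eventually at least $\min\{2\lambda(d),c'\log^{s+1}d\}$ for some $c'>0$. As $\eta$ can be arbitrarily small, this proves (12) for $s+1$.

For sufficiently large $s$, the minimum in (12) is eventually $2\lambda(L)$, by Section 5.1. ∎

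To prove (3), fix a small $\eta>0$. By Lemma 4, condition (10) holds with $\omega=h\lambda$. For $x\ge d^{1/2+2\eta}$, Lemma 3 and (7) give

$$\log p_h(d,x)\le-hI_d(x)+12\eta J\lambda(d)+C\log d .$$

For smaller $x$ the right side is nonnegative, by (7), so the inequality still holds. Now use (5) and let $\eta$ tend to zero.

### 5.3 Construction of the extremal series

We place random intervals on the integers and reduce the variance of the components inside them. Poisson intervals are a standard source of long-range dependence (Cox, 1984). Here their lengths and strengths are tuned to the prescribed rate $\rho$.

For $t,x\ge\frac14$ define

$$\theta(t)=C_1+\frac{\lambda(4t)+\log\{1+\lambda(4t)\}}{\log2},\qquad\Theta(x)=\int_1^x\theta(t)\,\frac{dt}t .$$

Then $2^{-\theta(\ell/4)}=2^{-C_1}\rho(\ell)/\{1+\lambda(\ell)\}$ for $\ell\ge1$. By (1), $\theta(\ell+1)\le C_1+C\{1+\lambda(\ell)\}$, with $C$ independent of $C_1$. We can therefore fix $C_1\ge2$ so large that

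$$\theta(\ell+1)\,2^{-\theta(\ell/4)}\le\rho(\ell)/(2\pi),\qquad\ell\ge1. \tag{13}$$

Since $\theta$ is nondecreasing,

$$\exp\big[-\tfrac12\{\Theta(\ell)-\Theta(\ell/4)\}\big]\le2^{-\theta(\ell/4)}\le\rho(\ell). \tag{14}$$

Also, for $1\le x\le d$, $\Theta(x)$ differs from $R(4x)-R(4)$ by $O\{J\log\lambda(4d)\}$. Hence (5) gives

$$\sup_{1\le x\le d}|\Theta(x)-R(x)|=o\{R(d)\}. \tag{15}$$

For integers $i\ge0$ and $\ell\ge1$, put

$$c_i=\Big\{\frac{\rho(4^{i+1})}{16\cdot8^i}\Big\}^2,\qquad N_i(\ell)=c_i\exp\big[-\max\{0,\Theta(\ell)-\Theta(4^i)\}\big],$$

and $\nu_i(\ell)=N_i(\ell)-N_i(\ell+1)$. Because $\theta$ is nondecreasing and at least 2,

$$N_i(\ell)\le c_i\min\{1,(4^i/\ell)^2\},\qquad\nu_i(\ell)\le N_i(\ell)\,\theta(\ell+1)/\ell. \tag{16}$$

A *patch* $w$ is a nonempty finite interval of $\mathbb Z$ together with a type $i(w)\ge0$. Let $\Pi$ be a Poisson process on the countable set of patches, in which each patch of type $i$ with $\ell$ sites has intensity $\nu(w)=\nu_i(\ell)$. Counting patches with multiplicity, set

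$$v_k=\tfrac12\prod_{w\in\Pi:\ w\ni k}\big(1-2^{-i(w)}\big).$$

Given $\Pi$, let the variables $X^{*(k)}$, $k\in\mathbb Z$, be independent. Each equals $1$ or $-1$ with probability $v_k/2$ apiece, and $0$ otherwise. A patch of type 0 forces its components to vanish, while a patch of high type has only a faint effect.

The series is strictly stationary, with uncorrelated components of mean zero. By (16), the expected number of patches covering a given site is

$$\sum_i\sum_{a\ge1}N_i(a)\le\sum_i2\cdot4^ic_i\le1/120.$$

Therefore $0.49\le\sigma_*^2\le0.5$.

### 5.4 Mixing rate of the extremal series

**Lemma 5.** *$X^*\in\mathcal M(\rho)$.*

*Proof.* Fix $r\ge1$. By stationarity and approximation in $L^2$, it suffices to show that $|\mathrm{cov}(f,g)|\le\rho(r)$ when $f$ and $g$ have unit variance and depend on finitely many components, with indices $k\le0$ and $k\ge r$ respectively. Put $F=E(f\mid\Pi)$ and $G=E(g\mid\Pi)$, regarded as polynomials in the corresponding $v_k$. Conditional independence gives $\mathrm{cov}(f,g)=\mathrm{cov}(F,G)$.

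*Reduction to one patch.* Let $D_wF$ be the change in $F$ caused by adding the patch $w$. Write $F_j(w_1,\ldots,w_j)=E(D_{w_1}\cdots D_{w_j}F)$. Theorem 1.1 of Last and Penrose (2011) states that, for square integrable functions of a Poisson process with any σ-finite intensity $\nu$,

$$E(FG)=EF\,EG+\sum_{j\ge1}\frac1{j!}\langle F_j,G_j\rangle_{L^2(\nu^j)}. \tag{17}$$

Define $u(w)\ge0$ by

$$u(w)^2=\sum_{j\ge1}\frac1{j!}\|F_j(w,\cdot)\|^2_{L^2(\nu^{j-1})},$$

and define $u'(w)$ in the same way from $G$. Then (17) and the Cauchy–Schwarz inequality give

$$|\mathrm{cov}(F,G)|\le\sum_w\nu(w)u(w)u'(w),\qquad\sum_w\nu(w)u(w)^2=\mathrm{var}(F)\le1.$$

Applying (17) to $D_wF$, and using $1/j!\le1/(j-1)!$, also gives $u(w)^2\le E(D_wF)^2$.

The number $u(w)$ depends only on the type of $w$ and its intersection with $(-\infty,0]$, and it vanishes if that intersection is empty. Let $u_{ia}$ be its value when the type is $i$ and the intersection is $[1-a,0]$. The patches with this description have total intensity $N_i(a)$. Define $u'_{ib}$ similarly, for patches whose intersection with $[r,\infty)$ is $[r,r+b-1]$. Only patches meeting both half-lines contribute, so

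$$|\mathrm{cov}(f,g)|\le\sum_{i\ge0}\sum_{a,b\ge1}\nu_i(a+b+r-1)\,u_{ia}u'_{ib}, \tag{18}$$

$$\sum_{i,a}N_i(a)u_{ia}^2\le1,\qquad\sum_{i,b}N_i(b)(u'_{ib})^2\le1. \tag{19}$$

Below we write $\ell=a+b+r-1$.

*Terms with $a,b\ge4^i$.* For these terms,

$$\frac{N_i(\ell)}{\{N_i(a)N_i(b)\}^{1/2}}=\exp\big[-\tfrac12\{\Theta(\ell)-\Theta(a)\}-\tfrac12\{\Theta(\ell)-\Theta(b)\}\big]\le2^{-\theta(\ell/4)}.$$

If $\min(a,b)<\ell/4$, the inequality follows from (14). Otherwise the exponent is at most $-\frac12\theta(\ell/4)\log\{\ell^2/(ab)\}$, and $\ell^2\ge4ab$. Combining this with (13) and (16),

$$\nu_i(\ell)\le\frac{\rho(r)}{2\pi}\,\frac{\{N_i(a)N_i(b)\}^{1/2}}{a+b}.$$

Hilbert's inequality says that the matrix $\{1/(a+b)\}_{a,b\ge1}$ has operator norm at most $\pi$ (Hardy, Littlewood and Pólya, 1952, Theorem 315). Apply it for each $i$, and then use the Cauchy–Schwarz inequality and (19). These terms contribute at most $\rho(r)/2$ to (18).

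*Terms with $a<4^i$.* Here $i\ge1$, and the patch is too faint to be detected reliably from the past. Given $\Pi$, adding it multiplies $v_k$ by $1-2^{-i}$ at $a$ sites with $k\le0$. At each of them, the chi-squared divergence of the new law from the old is $4^{-i}v_k/(1-v_k)\le4^{-i}$. For all of them together it is at most $(1+4^{-i})^a-1\le e-1$. The Cauchy–Schwarz inequality gives $(D_wF)^2\le(e-1)\,\mathrm{var}(f\mid\Pi)$, and hence $u_{ia}\le2$.

By (19), $u'_{ib}\le N_i(b)^{-1/2}\le N_i(\ell)^{-1/2}$. For a fixed $i$, these terms therefore contribute at most

$$2\cdot4^i\sum_{\ell\ge r}\frac{N_i(\ell)-N_i(\ell+1)}{N_i(\ell)^{1/2}}\le4^{i+1}N_i(r)^{1/2}.$$

Now $N_i(r)^{1/2}\le c_i^{1/2}\rho(r)/\rho(4^{i+1})$. This follows from monotonicity of $\rho$ when $r\le4^{i+1}$, and from (14) when $r>4^{i+1}$. By the choice of $c_i$, the total is at most $\sum_{i\ge1}2^{-i}\rho(r)/4=\rho(r)/4$.

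The terms with $b<4^i$ contribute at most another $\rho(r)/4$, by symmetry. The three bounds add to $\rho(r)$. ∎

### 5.5 Derivation of the lower bound (4)

Let $d^{1/2}\le x\le d/5$, and let $\ell_0$ attain the minimum defining $I_d(5x)$. Put $\ell=\lceil\ell_0\rceil\le d$, and let $i\ge0$ be the largest integer with $2^i\le\ell_0/(5x)$. Then $2^{-i}\ell\ge5x$ and $4^i\le\ell$, and $4^i$ is within a factor 4 of $\ell_0^2/(5x)^2$.

Write $N=N_i(\ell)$. Since $\log(1/c_i)=O\{\lambda(4d)+\log d\}$, relations (5), (7) and (15) give, uniformly in $x$,

$$-\log N=\log(1/c_i)+\Theta(\ell)-\Theta(4^i)=I_d(x)+o\{R(d)\}. \tag{20}$$

By (16) we also have $N\le\ell^{-2}\le1/d$.

Let $\mathcal W$ be the set of patches of type $i$ that start at site 1 and have at least $\ell$ sites. The number $\xi$ of points of $\Pi$ in $\mathcal W$ is Poisson with mean $N$. Let $A$ be the event in (4), and let $P_w$ denote probability after a patch $w\in\mathcal W$ has been added to $\Pi$.

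Under $P_w$, the mean of $\|X^*(d)\|^2$ is at most $\sigma_*^2(d-2^{-i}\ell)\le\sigma_*^2d-2x$. Markov's inequality gives

$$P_w(A)\ge\frac{x}{\sigma_*^2d-x}\ge2d^{-1/2}.$$

The Mecke formula (Last and Penrose, 2011) says here that $E(\xi1_A)=\sum_{w\in\mathcal W}\nu(w)P_w(A)$. Since $\xi1_A\le1_A+\xi(\xi-1)$,

$$P(A)\ge2d^{-1/2}N-N^2\ge d^{-1/2}N.$$

Together with (20), this proves (4) and completes the proof of Theorem 2.

### 5.6 Derivation of Theorem 1

*Part (a).* Replace by zero every entry whose absolute value exceeds $B=d^{\eta/4}$. The probability that the sample changes is at most $Cnd\exp(-B^\gamma)$. This tends to zero, because $\log n$ is at most a power of $\log d$. Expected squared distances change by $O(1)$.

After truncation, each squared coordinate difference is a function $\psi(U,V)\in[0,4B^2]$ of two independent entries. Use Hoeffding's decomposition,

$$\psi-E\psi=\{E(\psi\mid U)-E\psi\}+\{E(\psi\mid V)-E\psi\}+\psi_2(U,V).$$

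Here $|\psi_2|\le8B^2$, and $\psi_2$ has mean zero in each argument. Summing over coordinates expresses the centered squared distance between points $i$ and $j$ as $4B^2(S_i+S_j+2S_{ij})$. The $n$ sums $S_i$ have order one, and the sums $S_{ij}$ have order two.

Put $x=x_nd^{\eta/4}$. If $x\ge d$, none of these sums can exceed $x$ in absolute value. Otherwise (5) and (7) give $I_d(x)\ge\log n+cR(d)$, and so (3) yields

$$np_1(d,x)+n^2p_2(d,x)\to0.$$

In either case, with probability tending to 1, $d\Delta\le16B^2x+O(1)\le x_nd^\eta$.

*Part (b).* By passing to subsequences, it suffices to treat two cases. We omit the argument $d$ from the data vectors.

Suppose first that $x_n\ge d^{1/2+\eta/2}$, and put $x=x_nd^{-\eta/4}$. For large $d$ we have $d^{1/2+\eta/4}\le x\le d/5$ and $I_d(x)\le\log n-cR(d)$. By (4), with probability tending to 1 there is an index $j<n$ with $\|X_j\|^2<\sigma_*^2d-x$. Take the first such $j$. Given $X_1,\ldots,X_{n-1}$, the quantity

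$$\|X_n\|^2-\sigma_*^2d-2\langle X_j,X_n\rangle$$

is three times a sum of order one. By Lemma 1 it is $O_p(d^{1/2+\eta/8})$. Hence $d\Delta\ge x/2\ge x_nd^{-\eta}$ with probability tending to 1.

Suppose instead that $x_n<d^{1/2+\eta/2}$, and condition on the absolute values of the components of $X_1$ and $X_2$. Then $\|X_1-X_2\|^2$ is a constant plus twice a sum of $M$ independent signs, where $M$ counts the sites at which both vectors are nonzero. Lemma 1, applied to each vector in turn, gives $M/d\to\sigma_*^4$ in probability. Each value of the sum of signs has probability $O(M^{-1/2})$. Therefore $P(d\Delta<d^{1/2-\eta/2})\to0$, which suffices.

*Part (c).* The vector $X^*(d)$ vanishes if some patch of type 0 starts at site 1 and has at least $d$ sites. By (15), this event has probability

$$1-e^{-N_0(d)}=\exp[-\{1+o(1)\}R(d)].$$

The number of zero vectors in the sample is thus binomial, with mean tending to infinity.

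### 5.7 Derivation for the nearest neighbor rule

For Theorem 3(a), add the new datum to the sample from its own population. The decomposition in Section 5.6 does not require $U$ and $V$ to have the same law. It expresses all the centered squared distances through $O(m+n)$ sums of order one and $O\{(m+n)^2\}$ sums of order two. Since $x_{m+n+1}\le d^{1-c}$, the same union bound shows that all squared distances are simultaneously within $o_p(d)$ of their means. When $\mu^2>|\sigma^2-\tau^2|$, the limit $\sigma^2+\tau^2+\mu^2$ exceeds both $2\sigma^2$ and $2\tau^2$, so the nearest neighbor belongs to the correct sample.

For Theorem 3(b), let $X$ have independent components with the marginal law of $X^*$, and let $Y$ be distributed as $X^*$ with $\frac12$ added to every component. Take a new datum from $X$. Since $\log m=o(d)$, Hoeffding's inequality shows that its squared distances to the $X$ sample are all $2\sigma_*^2d+o_p(d)$.

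By Theorem 1(c), with probability tending to 1 the $Y$ sample contains the point $(\frac12,\ldots,\frac12)$. The squared distance from the new datum to this point is $(\sigma_*^2+\frac14)d+o_p(d)$. As $\sigma_*^2>\frac14$, the datum is assigned to $Y$.

## 6 Summary and Conclusions

For light-tailed data whose Kolmogorov–Rozanov coefficients are bounded by a rate satisfying (1), the geometric representation extends from fixed samples to $\log n\le(1-\eta)R(d)$. It can fail at $\log n=(1+\eta)R(d)$, and so can the nearest neighbor theorem that rests on it. Below this threshold, the function $I_d$ gives the worst-case accuracy up to a factor $d^{o(1)}$.

The extremal series is bounded white noise. An independent series with the same marginals and the same covariance matrix retains the representation whenever $\log n=o(d)$. Marginals and covariances therefore cannot tell us how large a sample the simplex will describe.

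Our results concern the worst case over a mixing class, on a logarithmic scale. They leave open the window $\log n=\{1+o(1)\}R(d)$, and the exact constants for mixing rates too fast to satisfy (1).
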